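# ONE WRONG LABEL CAN TRAP THRESHOLD-LMS BACKPROPAGATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Sontag and Sussmann proved that gradient descent on a threshold LMS cost, for a sigmoidal net with no hidden neurons, separates all linearly separable data. We determine how far separability can be relaxed. Consider a tanh neuron with targets $\pm\beta$, trained by continuous gradient descent from zero weights. The data lie in the unit ball and are separable with margin $\gamma$, except that a fraction $\eta=e^{-\lambda/\gamma}$ of the labels may be wrong. We show that, as $\gamma\to0$, the worst-case final error rate tends to $0$ if $\lambda>2\tanh^{-1}\beta$, and to exactly $\beta^2/(1+\beta)^2$ if $0<\lambda<2\tanh^{-1}\beta$. The lower bound needs only two real inputs and a single wrong label, and it also holds for sufficiently small nonzero initial weights. With a linear activation, in contrast, the final error rate is $O(\eta/\gamma^2)$.

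## 1 Introduction

This paper concerns the stability of a convergence theorem for backpropagation. A *threshold* LMS cost charges nothing for outputs that lie beyond their targets (Wittner & Denker, 1987). It was shown in (Sontag & Sussmann, 1991) that with this cost a single sigmoidal neuron has a perceptron-like guarantee: on separable data, the gradient differential equation reaches separating weights in finite time from every initial state. The same paper shows that spurious local minima can occur for nonseparable data. It leaves open what happens when the data are *almost* separable.

There are reasons to expect little damage. The perceptron degrades gradually when a few labels are wrong. Moreover, a sigmoid limits the cost of any one example, and bounded costs are often recommended for just this reason.

We show that in the worst case the opposite is true. One wrong label among $m$ examples can make the gradient procedure, started at zero, misclassify a fixed fraction of the examples forever. This can happen for $m$ polynomial in the inverse margin, and also for $m$ exponential in it. For tanh with symmetric targets we find the exact exponent at which the phenomenon stops, and the exact fraction of errors, in the limit of small margin. One construction attains both constants at once.

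Section 2 sets up the problem and explains the mechanism informally. Section 3 states the results. Section 4 discusses their scope and earlier work, and Section 5 contains the proofs.

## 2 Perceptrons Versus Sigmoids When Labels Are Wrong

We are given vectors $v^1,\dots,v^m\in\mathbb R^n$, repetitions allowed, with true labels $\epsilon_i=\pm1$. The learner sees labels $\epsilon_i'=\pm1$, most of which equal $\epsilon_i$. A bias is represented by a coordinate that is the same in all the $v^i$. Multiplying all vectors by a constant only rescales weights and time, so we assume $\|v^i\|\le1$.

Fix a target $\beta\in(0,1)$, and put
$$\tau:=\tanh^{-1}\beta,\qquad h(s):=\big(\max\{\beta-\tanh s,\,0\}\big)^2 .$$
The penalty $h$ vanishes for $s\ge\tau$, equals $\beta^2$ at $0$, and tends to $L:=(1+\beta)^2$ as $s\to-\infty$. We write
$$\kappa:=\frac{\beta^2}{L}=\frac{\beta^2}{(1+\beta)^2}.$$
The threshold LMS cost and its gradient equation are
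$$E(x):=\frac1m\sum_{i=1}^m h\big(\epsilon_i'\langle v^i,x\rangle\big),\qquad \dot x=-\nabla E(x). \tag{1}$$
Let $\operatorname{err}(x)$ be the fraction of indices with $\epsilon_i\langle v^i,x\rangle\le0$.

Suppose that some unit vector $u$ has $\epsilon_i\langle v^i,u\rangle\ge\gamma$ for all $i$, and that exactly one label is wrong. Three methods are hardly affected.

* The perceptron makes at most $(1+2\sqrt k)^2/\gamma^2$ mistakes in $k$ passes through the data (Freund & Schapire, 1999, Theorem 2).
* With a linear activation the penalty is $(\max\{\beta-s,0\})^2$. The cost is convex, so it tends to its infimum along gradient trajectories. Comparison with the weights $\beta u/\gamma$ shows that at most $5/\gamma^2$ examples are misclassified in the limit. If a fraction $\eta$ of the labels is wrong, the same comparison gives an error rate of at most $5\eta/\gamma^2$.
* For the sigmoidal cost, the weights $x^*:=\tau u/\gamma$ have $E(x^*)\le L/m$. Any weights that do as well misclassify at most $1+1/\kappa$ examples.

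None of these counts depends on $m$. So any failure of (1) is a failure of the descent, and cannot be blamed on the criterion.

Informally, the failure arises as follows. On clean data, a trajectory from zero stays in the ball of radius $\tau/\gamma$ about $x^*$. Inside this ball it may push some examples far onto the wrong side, to a depth of nearly $\tau/\gamma$. Such examples pull on the weights with a force of about $e^{-2\tau/\gamma}$. On clean data this tiny force eventually wins, because nothing opposes it. A single wrong label, of weight $1/m$, can oppose it forever. As for the number of errors, the cost starts at $\beta^2$ and decreases, while each deeply misclassified example costs almost $L$. This leaves room for a fraction $\kappa$ of them.

Both estimates look wasteful. To attain the first, the trajectory must hug the boundary of the ball. To attain the second, the descent must lose almost no cost on the way. We show that it can do both.

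## 3 Noise Tolerance and Main Results

**Definition 3.1** A training sequence is *$(\gamma,\eta)$-separable* if $\|v^i\|\le1$ for all $i$, some unit vector $u$ satisfies $\epsilon_i\langle v^i,u\rangle\ge\gamma$ for all $i$, and $\epsilon'_i\ne\epsilon_i$ for at most $\eta m$ indices. □

**Definition 3.2** The *worst-case final error* $\mathcal E(\gamma,\eta)$ is the supremum of $\limsup_{t\to\infty}\operatorname{err}(x(t))$ over all $(\gamma,\eta)$-separable sequences, of any length and dimension. Here $x(\cdot)$ solves (1) with $x(0)=0$. □

The theorem of Sontag and Sussmann gives $\mathcal E(\gamma,0)=0$. Our main result is the following lower bound.

**Theorem 1** *Let $0<\lambda<2\tau$ and $0<\kappa'<\kappa$. There are positive constants $C,\gamma_0,d_0$ with the following property. For every $\gamma\in(0,\gamma_0)$ and every integer $m$ with*
$$\gamma^{-C}\le m\le e^{\lambda/\gamma},$$
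*there is a $(\gamma,1/m)$-separable sequence of $m$ examples, with two inputs and a bias, such that every solution of (1) with $\|x(0)\|\le d_0$ satisfies $\operatorname{err}(x(t))\ge\kappa'$ for all sufficiently large $t$.*

Neither $2\tau$ nor $\kappa$ can be increased.

**Theorem 2** *Consider a $(\gamma,\eta)$-separable sequence with $\gamma,\eta>0$, and a solution of (1) with $x(0)=x^0$. Put $Q:=\|x^0\|+\tau/\gamma$. Then $\limsup_{t\to\infty}\operatorname{err}(x(t))$ is at most each of*
$$\eta\Big(1+\frac{4+3Qe^{2Q}}{\beta^2}\Big)\qquad\text{and}\qquad \frac{E(x^0)}{L}+\eta\Big(1+\frac{8}{\beta\gamma}\Big).$$

### 3.1 The Transition

**Corollary 3.3** Let $\gamma\to0$ and $\eta=\eta(\gamma)>0$.

1. If $\liminf\gamma\log(1/\eta)>2\tau$, then $\mathcal E(\gamma,\eta)\to0$.
2. If $\limsup\gamma\log(1/\eta)<2\tau$ and $\eta=o(\gamma)$, then $\mathcal E(\gamma,\eta)\to\kappa$.

*Proof.* The upper bounds follow from Theorem 2, since $E(0)=\beta^2$. For the lower bound in part 2, choose $\lambda$ strictly between the limit superior and $2\tau$. Apply Theorem 1 with $m=\lfloor e^{\lambda/\gamma}\rfloor$, which exceeds $1/\eta$ for small $\gamma$, and let $\kappa'\to\kappa$. ∎

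To first order in the exponent, then, the critical noise rate is $\big(\frac{1-\beta}{1+\beta}\big)^{1/\gamma}$. For the targets $\pm0.6$ of the numerical example in (Sontag & Sussmann, 1991), the worst-case error jumps from $0$ to $9/64$ as the noise rate passes $4^{-1/\gamma}$. Moving the targets toward $\pm1$ postpones the safe regime to still smaller noise rates, and raises the jump toward $1/4$.

## 4 Some Remarks

The failure in Theorem 1 is permanent, and it is due to the one wrong label. If that label is corrected, the same procedure separates all the data in finite time.

In our example all true labels are $+$, and the vectors have very different lengths. For zero initial weights, either feature can be removed at the price of doubling the sequence, and hence the number of wrong labels.

* To obtain unit vectors, replace each $v$ by the two vectors $(v,\pm\sqrt{1-\|v\|^2})$.
* To obtain two classes of equal size, replace each $v$ by $(v,\gamma)$ with true label $+$ and $(-v,\gamma)$ with true label $-$. Both copies of the mislabeled example are mislabeled. Renormalizing changes the margin by a factor $1+o(1)$.

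In either case the new weight stays at zero by symmetry, and the other weights move as before.

The results are worst-case statements about the differential equation, for real inputs. The constants in Theorem 1 depend on $\beta,\lambda,\kappa'$ and have not been optimized. We do not decide the critical case $\lambda=2\tau$.

### 4.1 Comparison With Other Results

Spurious local minima for a sigmoidal neuron were exhibited in (Brady, Raghavan, & Slawny, 1989) and (Sontag & Sussmann, 1989), and exponentially many in (Auer, Herbster, & Warmuth, 1996). For a ReLU neuron, nearly realizable data on which most initial weights lie in poor basins are given in (Safran & Shamir, 2016). None of these works relates the number of wrong labels and the margin to the final error of the trajectory from zero.

Convex costs have their own limitations under label noise (Long & Servedio, 2010). For adversarial noise, the best error guarantee obtainable from a convex surrogate has order $\eta/\gamma$ (Ben-David, Loker, Srebro, & Sridharan, 2012). Bounded costs have been proposed as a remedy for noise (Mason, Baxter, Bartlett, & Frean, 2000). Theorem 1 shows that for gradient descent on threshold LMS the worst-case tolerance is exponentially *smaller* than for these convex methods.

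Guarantees for a sigmoidal neuron with constants exponential in the norm of the comparison weights appear in (Hazan, Levy, & Shalev-Shwartz, 2015) and (Frei, Cao, & Gu, 2020). The first bound of Theorem 2 is of this kind. It uses the Lyapunov function of Sontag and Sussmann, and its method is not new. The contribution here is Theorem 1, which shows that the exponential is real and fixes both constants.

Two ingredients of the construction have precedents. Inputs on geometrically spaced scales are used in (Auer, Herbster, & Warmuth, 1996). That successive projections onto slowly turning lines nearly preserve length is a standard device in the theory of alternating projections; see for instance (Hundal, 2004).

## 5 Proof of Main Results

Let $g:=-h'$, so that $g(s)=2\max\{\beta-\tanh s,0\}\operatorname{sech}^2s$. This function is Lipschitz, positive for $s<\tau$, zero for $s\ge\tau$, and nonincreasing for $s\ge0$. Also $g(0)=2\beta$, $g'(0)=-2$, $\int_{\mathbb R} g=L<4$, and
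$$g(s)\le\min\{4,\,16e^{2s}\}\ \text{ for all } s,\qquad g(s)\ge2\beta e^{2s}\ \text{ for } s\le0. \tag{2}$$
All vector fields below are bounded and Lipschitz, so their solutions exist for all time.

### 5.1 Proof of Theorem 2

Write $s_i:=\epsilon_i'\langle v^i,x\rangle$. Let $I$ be the set of correctly labeled indices, and $E_I$ their contribution to $E$.

For the first bound, put $x^*:=\tau u/\gamma$ and $V:=\frac12\|x-x^*\|^2$. Suppose that $\|x-x^*\|\le Q$. For $i\in I$ we have $\epsilon_i\langle v^i,x^*\rangle\ge\tau$, hence $s_i\ge\tau-Q$. If $\tau-Q\le s<\tau$, then $|s|\le Q$, because $Q\ge\tau$. Since tanh is 1-Lipschitz,
$$h(s)\le\tfrac12\,g(s)(\tau-s)\cosh^2s\le\tfrac12e^{2Q}g(s)(\tau-s).$$
Therefore, in this ball,
$$\dot V\le-\frac1m\sum_{i\in I}g(s_i)(\tau-s_i)+4\eta Q\le-2e^{-2Q}E_I+4\eta Q .$$
The trajectory starts in the ball. If $E_I>3\eta Qe^{2Q}$ held at all times, it would stay there with $\dot V\le-2\eta Q$, which is impossible. So at some time $E\le\eta(3Qe^{2Q}+4)$, and this persists because $E$ is nonincreasing. Each misclassified index in $I$ has $h(s_i)\ge\beta^2$, which gives the first bound.

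For the second bound, note that $\|\dot x\|^2$ is integrable and uniformly continuous, so $\dot x\to0$. Since
$$\langle\dot x,u\rangle\ge\frac\gamma m\sum_{i\in I}g(s_i)-4\eta,$$
we obtain $\limsup\frac1m\sum_{i\in I}g(s_i)\le4\eta/\gamma$. For $s\le0$,
$$L-h(s)\le4(1-\tanh|s|)\le\frac2\beta\,g(s).$$
Summing over the misclassified indices in $I$ gives
$$L\,(\limsup\operatorname{err}-\eta)\le E(x^0)+\frac{8\eta}{\beta\gamma}.$$
As $L>1$, the second bound follows. ∎

### 5.2 A Ladder of Inputs

The rest of the section proves Theorem 1. Fix $\delta\in(0,1/40]$ so small that, with
$$P_*:=(1-10\delta)\tau,\qquad\lambda':=(1+\delta)\lambda,$$
we have
$$2(1-2\delta)P_*>\lambda'. \tag{3}$$
We shall construct, for small $\gamma$ and $\gamma^{-C}\le m\le e^{\lambda'/\gamma}$, a sequence with margin $\gamma$ and vectors of norm at most $1+\delta$. This suffices: replace $\gamma$ by $(1+\delta)\gamma$ and divide all vectors by $1+\delta$.

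It is convenient to give the examples positive *masses*. The *pull* of a positively labeled vector $v$ of mass $M$ is $Mg(\langle v,x\rangle)$. It contributes its pull times $v$ to $\dot x$.

Put $a_k:=(1-\delta)^k$. Choose $\rho\in(0,1/2)$ with $32\rho\le\delta\,g((1-\delta)\tau)$, and define $K>0$ by $\rho=(1-\delta)^K$, so that $\rho^k=a_k^K$. The *ladder* will consist of inputs $a_k$ with masses about $\rho^k$. The next lemma says that its pull decays only polynomially, and comes mostly from examples that have almost reached their target.

**Lemma 5.1** There is $c_0>0$ such that the following holds. Let $p\ge2\tau$ and $-\delta^2\tau\le b\le(1-2\delta)\tau$. Let $k$ range over all nonnegative integers, or over $0\le k\le\bar k$ where $a_{\bar k}p\le\delta\tau$. Let $f_k:=m_k\,g(a_kp+b)$ with $m_k\in[\rho^k/2,\rho^k]$, and put $A:=\sum a_kf_k$ and $S:=\sum f_k$. Then
$$S\ge A\ge c_0\,p^{-K-1},\qquad \sum f_k\,(\tau-a_kp-b)\le3\delta\tau S .$$

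*Proof.* Let $j$ be the first index with $a_jp+b\le(1-\delta)\tau$. It exists, and $j\ge1$. By minimality, $a_{j-1}p>\delta\tau$, and
$$a_jp+b=(1-\delta)(a_{j-1}p+b)+\delta b\ge(1-2\delta)\tau .$$
Thus $f_j\ge\frac12a_j^K\,g((1-\delta)\tau)$ and $a_j\ge(1-\delta)\delta\tau/p$, which gives the first assertion.

In the second sum, the terms with $k\le j$ contribute at most $2\delta\tau S$. The others contribute at most $2\tau\cdot4\cdot2\rho^{j+1}\le\delta\tau f_j$, by the choice of $\rho$. ∎

### 5.3 A System in the Plane

We first ignore the bias and the wrong label, and allow continuous distributions of mass. Choose $\mu$ with
$$\kappa'<\frac1{1+\mu}<\kappa ;$$
in particular $\mu>3$. Consider the following positively labeled vectors, where $\sigma$ ranges over $[\sigma_0,1]$.

* *Victims:* $(-1,-\delta\sigma)$, with mass $d\sigma/\sigma$.
* *Drivers:* $(1/\mu,\delta\sigma)$, with mass $\mu\,d\sigma/\sigma$; and three more vectors $(1,0)$, $(0,\delta/4)$, $(0,\delta\sigma_1)$, with masses $M_1,M_2,M_3$.
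* *Ladder:* $(a_k,0)$, with mass $\rho^k$, for all $k\ge0$.

Let $N:=\log(1/\sigma_0)$ be the mass of the victims and $Z$ the total mass. Denote the two weights by $(p,q)$.

**Lemma 5.2** The parameters $\sigma_0,\sigma_1\in(0,1)$ and $M_1,M_2,M_3>0$ can be chosen so that $N/Z>\kappa'$ and the trajectory from the origin has $p(t)\to\infty$ and $q(t)>0$ for all $t>0$.

*Proof.* Put $y:=\delta q$, and write the equations as $\dot p=F_1$, $\dot y=\delta^2F_2$. Define
$$G(p,z):=\mu h(p/\mu+z)+h(-p-z),\qquad \psi(p,z):=g(p/\mu+z)-g(-p-z).$$
The two continuous families together contribute
$$\int_{\sigma_0}^1\psi(p,\sigma y)\,\frac{d\sigma}\sigma\ \text{ to }F_1,\qquad \frac{G(p,\sigma_0y)-G(p,y)}{y}\ \text{ to }F_2\quad(y>0). \tag{4}$$
Their contribution to $F_2$ is at least $-\int_{\sigma_0}^1g(-p-\sigma y)\,d\sigma$. Hence it is at least $-4$, and at least $-4/y$ for $y>0$. All other contributions to $F_1$ and $F_2$ are nonnegative.

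The ladder contributes $\ell(p):=\sum\rho^ka_kg(a_kp)$ to $F_1$. This function is continuous and takes values in $(0,8]$. By Lemma 5.1, $\inf_{p\ge-1}e^{2p}\ell(p)>0$.

*Choice of constants.* We have $G(0,0)=(1+\mu)\beta^2>L$, $\psi(0,0)=0$ and $\partial_p\psi(0,0)<0$. So there are $p_0\in(0,\min\{1,\tau\})$, $z_1\in(0,1)$ and $\omega>0$ such that, for $0\le z\le z_1$,
$$\psi(-p_0,z)\ge0,\qquad\psi(p_0,z)\le-\omega,\qquad G(p,z)>L\ \text{ for }|p|\le p_0 .$$
Let $C_1$ bound the two finite integrals $\int_{z_1}^\infty|\psi(\pm p_0,z)|\,dz/z$. Choose, in this order, $M_1$, $z_0\in(0,z_1)$, $z_2\ge1$, $M_2$ and $M_3$ so that
$$M_1g(-p_0)>C_1,\qquad \omega\log\frac{z_1}{z_0}>C_1+4M_1+8,\qquad 16e^{-2z_2}\le\inf_{p\ge-1}e^{2p}\ell(p),$$
$$\frac{M_2\,g(\tau/2)}4\ge5,\qquad \frac{M_3\,\tau\,g(\tau/2)}{2z_2}\ge\frac5{z_0}.$$
None of these constants depends on $\sigma_0$, so $N/Z\to1/(1+\mu)$ as $\sigma_0\to0$. Put
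$$Y_0:=z_0/\sigma_0,\qquad Y:=z_2/\sigma_0,\qquad\sigma_1:=\tau/(2Y).$$
Fix $\sigma_0<z_0$ so small that $N/Z>\kappa'$, $Y_0>2\tau$ and $\sigma_1<1$.

*Confinement of $p$.* If $p=-p_0$ and $y\ge0$, then $F_1\ge-C_1+M_1g(-p_0)>0$.

If $p=p_0$ and $0\le y\le Y_0$, then every $\sigma\in[\sigma_0,\sigma_0z_1/z_0]$ has $\sigma y\le z_1$. Therefore
$$F_1\le-\omega\log(z_1/z_0)+C_1+4M_1+8<0 .$$

*Progress of $y$.* There are three ranges.

1. If $0\le y\le2\tau$, the driver $(0,\delta/4)$ contributes at least $5$ to $F_2$. So $F_2\ge1$ for all $p$.
2. If $2\tau\le y\le Y_0$ and $|p|\le p_0$, then $G(p,\sigma_0y)>L>h(-p-y)=G(p,y)$. By (4), $F_2>0$ on this compact rectangle.
3. If $Y_0\le y\le Y$, the driver $(0,\delta\sigma_1)$ contributes at least $M_3\sigma_1g(\tau/2)\ge5/Y_0$. So $F_2\ge1/Y_0$ for all $p$.

Consequently the trajectory keeps $|p|\le p_0$ while $y\le Y_0$, and keeps $p\ge-p_0$ throughout. The coordinate $y$ increases until it passes $Y$, in finite time, and it never returns below $Y$.

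From then on $\sigma y\ge z_2$ for all $\sigma$. By (2), the total pull of the victims is at most
$$\int_{z_2}^\infty16e^{-2(p+z)}\,\frac{dz}z\le8e^{-2p-2z_2}\le\frac{\ell(p)}2 .$$
Hence $\dot p\ge\ell(p)/2$, and $p\to\infty$. ∎

### 5.4 The Training Sequence

Choose $p_1\ge2\tau+2/\tau$ such that
$$16Ne^{-2(p-\tau-1)}\le\delta c_0\,p^{-K-3}\qquad\text{for all }p\ge p_1. \tag{5}$$
By Lemma 5.2 there is a time $T$ with $p(T)>p_1$ and $q(T)>0$. These strict inequalities survive small changes of the initial state and of the vector field on compact sets. We may therefore replace the two continuous distributions by finitely supported ones, on the same segments and with the same total masses, so that the inequalities still hold. Fix such a replacement. Nothing so far depends on $\gamma$ or $m$.

Put $C:=2K+3$. Let $\gamma$ be small and $\gamma^{-C}\le m\le e^{\lambda'/\gamma}$. All smallness conditions on $\gamma$ below are uniform in $m$. The sequence is formed as follows.

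1. Truncate the ladder at the first index $\bar k$ with $a_{\bar k}\le\gamma^2$. For small $\gamma$ we have $\rho^{\bar k}\ge\gamma^{2K+1}$.
2. In the two drivers whose first coordinate is $0$, change that coordinate to $\sqrt\gamma$. Every driver now has first coordinate at least $\sqrt\gamma$ and second coordinate in $[0,\delta]$.
3. Append a third coordinate $\gamma$ to every vector. List each vector of mass $M$ exactly $\lfloor mM/Z\rfloor$ times. Because of the truncation, this uses fewer than $m$ places.
4. Add the vector $(-\gamma,0,\gamma)$ once. **This example is shown with the wrong label $-$.**
5. Fill any remaining places with the driver $(1,0,\gamma)$.

All true labels are $+$, the margin for $u=(0,0,1)$ is $\gamma$, and all norms are at most $1+\delta$.

After rescaling time by a constant, each listed example has mass $Z/m$. The actual ladder masses lie in $[\rho^k/2,\rho^k]$, and the total mass of the victims is at most $N$. As $\gamma\to0$, the masses of the victims and drivers tend to their nominal values. In particular, at least $\kappa'm$ examples are victims.

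Write
$$x=(p,q,r),\qquad P:=\gamma p,\qquad b:=\gamma r .$$
Let $f_V$ and $f_D$ be the total pulls of the victims and of the drivers. For the ladder, use the notation $f_k,A,S$ of Lemma 5.1. The mislabeled example contributes $f_*\cdot(\gamma,0,-\gamma)$ to $\dot x$, where
$$f_*:=(Z/m)\,g(P-b)\le4Z\gamma^{2K+3}.$$
If $\sum_Daf$ denotes the sum over the drivers of first coordinate times pull, then
$$\dot p=\sum\nolimits_Daf+A-f_V+\gamma f_*,\qquad \dot q\ge-f_V,\qquad \dot b=\gamma^2(f_D+S+f_V-f_*). \tag{6}$$

As $\gamma\to0$, the vector field converges uniformly on compact sets to the planar one, with $\dot r=0$. The Lipschitz constants stay bounded. Hence there is $d_0\in(0,1/2)$, independent of $\gamma$, such that for small $\gamma$ every solution with $\|x(0)\|\le d_0$ satisfies
$$p(T)>p_1,\qquad q(T)>0,\qquad|b(T)|<\gamma,\qquad P(T)<P_* . \tag{7}$$

### 5.5 Along the Circle

**Lemma 5.3** For small $\gamma$, a solution satisfying (7) reaches $P=P_*$ in finite time, while remaining in
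$$R:=\{p\ge p_1,\ \ P\le P_*,\ \ q\ge-1,\ \ -\gamma\le b\le(1-2\delta)\tau\}.$$

*Proof.* Lemma 5.1 applies in $R$, since $a_{\bar k}p\le\gamma\tau$. It gives $S\ge A\ge c_0(\gamma/\tau)^{K+1}$, so $f_*\le S/2$ for small $\gamma$. Each victim $v$ has $\langle v,x\rangle\le-p+\tau+1$, so (2) and (5) give $f_V\le\delta A/p^2$. By (6),
$$\dot p\ge\tfrac12A+\sqrt\gamma\,f_D,\qquad\dot q\ge-\dot p/p^2,\qquad\dot b\ge\tfrac12\gamma^2S . \tag{8}$$
Thus $p$ and $b$ increase, and $q>-1/p_1>-1$. Since $\dot p$ is bounded below, the solution leaves $R$ in finite time. It can do so only at $P=P_*$ or at $b=(1-2\delta)\tau$.

To exclude the second possibility, consider
$$\Phi:=P^2+(\tau-b)^2 .$$
From (6),
$$\frac{\dot\Phi}{2\gamma^2}=\sum\nolimits_D f\,(ap+b-\tau)+\sum_kf_k\,(a_kp+b-\tau)-(p+\tau-b)f_V+(P+\tau-b)f_* .$$
The first sum is at least $-2\tau f_D$. The second is at least $-3\delta\tau S$, by Lemma 5.1. Since $p\ge2\tau+2/\tau$, we have $(p+\tau-b)f_V\le2\delta A/p\le\delta\tau S$. The last term is nonnegative. Using (8), we obtain
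$$\dot\Phi\ge-16\,\delta\tau\,\dot b-4\tau\gamma^2f_D .$$

In $R$, the drivers exert no pull once $\sqrt\gamma\,p\ge\tau+2$. Before that, $f_D\le\dot p/\sqrt\gamma$. Hence $\int f_D\,dt\le(\tau+2)/\gamma$ during the stay in $R$. Also, $b$ increases by at most $\tau$. Therefore, for small $\gamma$,
$$\Phi\ge(\tau-\gamma)^2-16\delta\tau^2-4\tau(\tau+2)\gamma\ge(1-17\delta)\tau^2 .$$
At a point of $R$ with $b=(1-2\delta)\tau$, however,
$$\Phi\le(1-20\delta+104\delta^2)\tau^2<(1-17\delta)\tau^2,$$
because $\delta\le1/40$. ∎

### 5.6 The Trap

By Lemma 5.3, the solution enters the polyhedron
$$\Omega:=\{P\ge P_*,\ \ -\gamma\le b\le P+\tau,\ \ q\ge-p\}.$$
In $\Omega$ we have $p\ge P_*/\gamma$. So, for small $\gamma$, every victim satisfies
$$\langle v,x\rangle\le-p+\delta p+\gamma p+\tau\le-(1-2\delta)p<0 .$$
Thus all victims are misclassified throughout $\Omega$. Moreover, by (2), (3) and $m\le e^{\lambda'/\gamma}$,
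$$0<f_V\le16Ne^{-2(1-2\delta)p}=o(\gamma/m)\quad\text{uniformly on }\Omega. \tag{9}$$
It remains to check that, for small $\gamma$, the vector field points strictly inward on each of the four faces of $\Omega$.

*The face $P=P_*$.* Here $P-b\in[-\tau,P_*+\gamma]$, which lies in a fixed compact subset of $(-\infty,\tau)$. So $f_*\ge c/m$ for a constant $c>0$. By (6) and (9), $\dot p\ge\gamma f_*-f_V>0$.

*The face $b=P+\tau$.* The ladder exerts no pull, since $b\ge\tau$. Each driver has first coordinate at least $\gamma$, and $f_*=(Z/m)g(-\tau)$. By (6) and (9),
$$\dot P-\dot b\ge\gamma\,\big(2\gamma f_*-(1+\gamma)f_V\big)>0 .$$

*The face $b=-\gamma$.* If $P\ge\tau$, then $f_*=0$ and $\dot b\ge\gamma^2f_V>0$. If $P<\tau$, then $|a_{\bar k}p+b|\le\gamma(1+\tau)$. In that case $f_{\bar k}\ge\frac12\beta\gamma^{2K+1}>f_*$, and again $\dot b>0$.

*The face $q=-p$.* The driver $v=(\sqrt\gamma,\delta/4,\gamma)$ has mass at least $M_2/2$, and
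$$\langle v,x\rangle=(\sqrt\gamma-\delta/4)p+b\in[-\delta p,0].$$
By (2), its pull is at least $M_2\beta e^{-2\delta p}$. Only the victims contribute negatively to $\dot p+\dot q$. Hence, by (9) and $p\ge P_*/\gamma$,
$$\dot p+\dot q\ge\tfrac14\delta M_2\beta\,e^{-2\delta p}-2f_V>0 .$$

So the solution never leaves $\Omega$, and at least $\kappa'm$ examples are misclassified at all later times. This proves Theorem 1. ∎
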